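\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\numberwithin{equation}{section}
\setlist[enumerate,1]{label=(\roman*)}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\B}{\mathbb{B}}
\DeclareMathOperator{\Int}{int}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\WMin}{WMin}
\DeclareMathOperator{\WMax}{WMax}

\title{A Dimension-Free Fermat Rule for Set Optimization\\ and a Characterization of Superreflexive Spaces}
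\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study set optimization problems with a Lipschitzian objective mapping, ordered by the lower less or the upper less relation. We prove that such a problem reduces locally to a vector problem involving only $p$ points of the image space. On a Hilbert space, the error in the rate of descent is at most $6L/\sqrt p$, where $L$ is the Lipschitz constant. This bound depends on no dimension, and the images need not be convex, compact or closed. We deduce a coderivative Fermat rule that contains no convex hull and is both necessary and sufficient for approximate minimality. Finally, we show that the order of the error is optimal in Hilbert and Lebesgue spaces, and that the reduction holds with uniform bounds if and only if the decision space is superreflexive.
\end{abstract}

\noindent{\small\textbf{Key Words:} set optimization, Fermat rule, coderivative, vectorization, superreflexivity}

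\vspace{1ex}
\noindent{\small\textbf{Mathematics subject classifications (MSC 2020):} 49J53, 90C29, 90C48, 46B20}

\section{Introduction}

In a set optimization problem, each feasible decision $x$ is assigned a subset $F(x)$ of an ordered space. Models of this kind arise in robust multiobjective optimization and in finance; see \cite{KTZ}. Their solutions can be defined in two ways. The vector approach judges $F(x)$ by a single element, whereas the set approach compares whole images by means of a set relation.

For the vector approach there is a satisfactory Fermat rule, $0\in D^*F(\bar x,\bar y)(k^*)$, stated with Mordukhovich's nonconvex coderivative \cite{BM}. For the set approach this rule is false, because different elements of $F(\bar x)$ may block different directions of descent. This paper asks how many elements are needed to block all of them. The earlier work closest to this question falls into three groups.

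\begin{itemize}
\item Coderivative conditions \cite{BQTT}.

Bouza, Quintana, Tammer and Tuan proved a Fermat rule for Lipschitzian mappings between Asplund spaces, for both the lower less and the upper less relation. They assume closedness properties of $F$ and inner semicompactness of two solution maps. Their rule takes two weak$^*$ closed convex hulls, and an example of theirs shows that convexification cannot simply be dropped. Convex combinations also appear in the general subdifferential estimates for suprema \cite{MN,PA}. The price is that even a strict maximizer can be stationary; see Example \ref{ex}.

\item Vectorization \cite{EQR}.

For the lower less relation in finite dimensions, Eichfelder, Quintana and Rockt\"aschel apply the vector approach to the product $F(x)^p$. They show that a finite $p$ is exact for special classes, such as mappings with a convex graph. For general compact images, their approximation theorem takes $p$ to be a covering number of $F(\bar x)$, which can grow exponentially with the dimension of the image space.

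\item Dimension-free theorems in convexity \cite{ABMT,Iv1,Iv2,IK,Pi81}.

Maurey's lemma approximates a point of a bounded convex hull in a Hilbert space by an average of $p$ points, with error $O(1/\sqrt p)$. There is a corresponding Helly theorem for convex sets, and Ivanov \cite{Iv2} proved that it holds exactly in the Banach spaces of nontrivial type.
\end{itemize}

We show that $O(L^2/\epsilon^2)$ points suffice for accuracy $\epsilon$ on a Hilbert space, for an arbitrary Lipschitzian objective and an arbitrary closed feasible set. On a general decision space $X$, the error is controlled by a martingale constant $\beta_p(X)$. This constant is at most $p^{-1/2}$ in Hilbert spaces and tends to zero in every superreflexive space. The following results hold for both set relations.

\begin{itemize}
\item Near every local solution in the set approach, there is a point at which $p$ elements of the image space cannot be improved simultaneously at a rate above $6L\beta_p(X)$, on a ball of explicit radius (Theorem \ref{thm:vector}).

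\item The subdifferentials of the scalarizing functionals of \cite{BQTT} are described from both sides by coderivatives of a $p$-fold product (Theorem \ref{thm:subdiff}). This gives a Fermat rule without convex hulls or compactness assumptions, and the rule characterizes approximate minimality (Theorem \ref{thm:fermat}).

\item The first result holds, with some uniform choice of $p$ and of the radius for each accuracy, if and only if $X$ is superreflexive. In Hilbert and Lebesgue spaces we determine the optimal error up to a constant factor (Theorem \ref{thm:sharp}).
\end{itemize}

These statements do not follow by applying Maurey's lemma to the rule of \cite{BQTT}. That would give a short average of limits of subgradients taken at unrelated points, which says nothing about simultaneous descent for nonconvex data. We instead construct a descent path along which the $p$ points are renewed on $p$ different time scales. We then use the fact that a Lipschitzian path in a superreflexive space is almost straight on most scales, a principle familiar from the nonlinear geometry of Banach spaces \cite{BJLPS,Bo}.

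Section \ref{sec:prelim} fixes the setting and lists the results we quote. Section \ref{sec:scal} brings the two scalarizing functionals into a common form, and Section \ref{sec:sparse} contains the path construction and the reduction to a vector problem. The subdifferential estimates and the optimality conditions follow in Sections \ref{sec:subdiff} and \ref{sec:opt}. Lower bounds are proved in Section \ref{sec:sharp}, and Section \ref{sec:concl} records what remains open.

\section{Preliminaries}\label{sec:prelim}

All spaces are real and nonzero. We write $\B$ and $\B^*$ for the closed unit balls of a normed space and of its dual, and we put $B(x,R):=x+R\B$. The dual cone of a cone $K$ is denoted by $K^*$. The letter $r$ selects the lower ($r=l$) or the upper ($r=u$) relation.

\begin{Assumption}\label{ass}
The spaces $X$ and $Y$ are Banach spaces, the cone $K\subseteq Y$ is closed, convex and pointed, and $e\in\Int K$. The set $\Omega\subseteq X$ is closed, $\bar x\in\Omega$, and $r\in\{l,u\}$. The mapping $F:X\rightrightarrows Y$ has nonempty values on an open neighborhood $W$ of $\bar x$ and, for some $\ell>0$,
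\[
\forall\;x,x'\in W:\quad F(x)\subseteq F(x')+\ell\|x-x'\|\B .
\]
Finally, $F(\bar x)+K\neq Y$ if $r=l$, and $F(\bar x)-K\neq Y$ if $r=u$.
\end{Assumption}

For $A\subseteq Y$, let $\WMin(A,K)$ be the set of $y\in A$ with $(y-\Int K)\cap A=\emptyset$, and let $\WMax(A,K):=\WMin(A,-K)$. The last requirement of Assumption \ref{ass} holds, in particular, when the corresponding set for $A=F(\bar x)$ is nonempty.

\begin{Definition}
For $A,B\subseteq Y$, the lower less and upper less relations are
\[
A\preceq^{(l)}_K B:\Longleftrightarrow B\subseteq A+K,\qquad
A\preceq^{(u)}_K B:\Longleftrightarrow A\subseteq B-K.
\]
Replacing $K$ by $\Int K$ gives the strict relations $\prec_K^{(l)}$ and $\prec_K^{(u)}$. For the problem
\begin{equation}\label{SOP}
\min_{x\in\Omega}\;F(x),\tag{$\mathcal{SOP}$}
\end{equation}
the point $\bar x$ is \emph{$\preceq_K^{(r)}$-weakly minimal on $U\subseteq X$} if no $x\in(\Omega\cap U)\setminus\{\bar x\}$ satisfies $F(x)\prec_K^{(r)}F(\bar x)$. It is a \emph{local $\preceq_K^{(r)}$-weakly minimal solution} if this holds for some neighborhood $U$ of $\bar x$.
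\end{Definition}

We scalarize with the functional $\Psi_e(y):=\inf\{t\in\R\mid y\in te-K\}$.

\begin{Proposition}[{see \cite[Proposition 3.1]{BQTT}}]\label{prop:psi}
The functional $\Psi_e$ is finite, sublinear and Lipschitzian. For all $y\in Y$ and $t\in\R$,
\[
\Psi_e(y+te)=\Psi_e(y)+t,\qquad \Psi_e(y)\le0\Leftrightarrow y\in-K,\qquad \Psi_e(y)<0\Leftrightarrow y\in-\Int K.
\]
Every subgradient $k^*$ of $\Psi_e$ satisfies $k^*\in K^*$ and $\langle k^*,e\rangle=1$.
\end{Proposition}

Throughout, $\rho$ is the Lipschitz constant of $\Psi_e$, and
\[
L:=\rho\ell.
\]
For $K=\R^m_+$ and $e=(1,\dots,1)$, we have $\rho=1$ in both the Euclidean and the maximum norm.

We turn to variational analysis, following \cite{Mo}. The Fr\'echet normal cone $\hat N(\zeta,C)$ to a set $C$ at $\zeta\in C$ consists of the functionals $\zeta^*$ with $\langle\zeta^*,\zeta'-\zeta\rangle\le o(\|\zeta'-\zeta\|)$ for $\zeta'\in C$. For a locally closed subset of an Asplund space, the limiting normal cone $N(\zeta,C)$ consists of the weak$^*$ sequential limits of Fr\'echet normals at points of $C$ converging to $\zeta$. The Fr\'echet coderivative of a set-valued mapping $P$ is
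\[
\hat D^*P(x,y)(y^*):=\{x^*\mid (x^*,-y^*)\in\hat N((x,y),\gph P)\},
\]
and the limiting coderivative $D^*P$ is defined in the same way from $N$. For $\alpha\ge0$ and $x\in\Omega$, we denote by $\hat\partial_\alpha f(x;\Omega)$ the set of $x^*\in X^*$ such that
\[
f(x')-f(x)-\langle x^*,x'-x\rangle\ge-\alpha\|x'-x\|-o(\|x'-x\|)\qquad(x'\in\Omega).
\]

\begin{Theorem}[{see \cite[Theorems 2.26 and 2.33]{Mo}}]\label{thm:tools}
Let $C$ be a closed subset of a Banach space $E$, and let $\Theta:E\to\R$ be convex and Lipschitzian.
\begin{enumerate}
\item (Ekeland's principle.) If $\zeta^0\in C$ and $\Theta(\zeta^0)\le\inf_C\Theta+c$, then some $\zeta^1\in C$ with $\|\zeta^1-\zeta^0\|\le c$ minimizes $\Theta+\|\cdot-\zeta^1\|$ on $C$.
\item (Fuzzy sum rule.) If $E$ is Asplund and $\zeta^1$ minimizes $\Theta$ on $C$, then for every $\eta>0$ there are $\zeta\in C\cap B(\zeta^1,\eta)$ and $\zeta'\in B(\zeta^1,\eta)$ with $0\in\partial\Theta(\zeta')+\hat N(\zeta,C)+\eta\B^*$.
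\end{enumerate}
\end{Theorem}

It remains to define the constant that governs our estimates. Let $S_k:=\{0,1\}^k$ be the set of binary words of length $k$, so that $S_0=\{\emptyset\}$.

\begin{Definition}\label{def:beta}
Let $p\in\N=\{1,2,\dots\}$. Consider vectors $v_s\in\B_X$, $s\in S_0\cup\dots\cup S_{p-1}$, such that $v_s=\frac12(v_{s0}+v_{s1})$ whenever $s$ has length at most $p-2$. Put
\[
d_0:=\|v_\emptyset\|,\qquad d_k:=2^{1-k}\sum_{s\in S_{k-1}}\|v_{s0}-v_s\|\quad(1\le k\le p-1).
\]
We define $\beta_p(X)$ as the supremum of $\frac1p\sum_{k=0}^{p-1}d_k$ over all such families.
\end{Definition}

A Banach space is superreflexive if and only if it has an equivalent uniformly convex norm. Such a space is reflexive, and hence Asplund. By Pisier's theorem \cite{Pi75}, the norm can be chosen with modulus of convexity at least $ct^q$, for some $c>0$ and $q\in[2,\infty)$. We then call the space \emph{$q$-convex}. For $1<\kappa<\infty$, the spaces $L^\kappa$ are $\max\{2,\kappa\}$-convex. See \cite{Pi16} for these facts.

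\begin{Proposition}\label{prop:beta}
If $X$ is a Hilbert space, then $\beta_p(X)\le p^{-1/2}$. If $X$ is $q$-convex, then $\beta_p(X)\le C_Xp^{-1/q}$ with $C_X$ independent of $p$.
\end{Proposition}

\begin{proof}
A family as in Definition \ref{def:beta} is a dyadic martingale with values in $\B_X$. Its differences $\Delta_k$, where $\Delta_0=v_\emptyset$, satisfy $d_k=\mathbb E\|\Delta_k\|$. In a $q$-convex space, Pisier's martingale inequality \cite{Pi75} gives $\sum_k\mathbb E\|\Delta_k\|^q\le C_X^q$ for every martingale bounded by one. In a Hilbert space this holds with $q=2$ and $C_X=1$, by orthogonality. H\"older's inequality now yields
\[
\frac1p\sum_k d_k\le\Big(\frac1p\sum_k\mathbb E\|\Delta_k\|^q\Big)^{1/q}\le C_Xp^{-1/q}.\qedhere
\]
\end{proof}

\section{A Common Form of the Scalarizing Functionals}\label{sec:scal}

For $x,x'\in W$, the scalarizing functionals of \cite[Definition 3.4]{BQTT} are
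\[
f_{l,x}(x'):=\sup_{y\in F(x)}\inf_{y'\in F(x')}\Psi_e(y'-y),\qquad
f_{u,x}(x'):=\sup_{y'\in F(x')}\inf_{y\in F(x)}\Psi_e(y'-y).
\]
By Proposition \ref{prop:psi}, for every $t\in\R$,
\begin{align}
f_{r,x}(x')+t<0&\;\Longrightarrow\;F(x')+te\prec_K^{(r)}F(x),\label{eq:strict}\\
F(x')+te\preceq_K^{(r)}F(x)&\;\Longrightarrow\;f_{r,x}(x')+t\le0.\label{eq:weak}
\end{align}
In this section we write both functionals as suprema over an index set that does not depend on $x'$. The two relations can then be treated together.

\begin{Definition}
For $x\in W$ and $z\in Y$, put
\begin{align*}
g_l(x,z)&:=\inf_{y\in F(x)}\Psi_e(y-z),& A_l(x)&:=\cl(F(x)+K),\\
g_u(x,z)&:=-\inf_{y\in F(x)}\Psi_e(z-y),& A_u(x)&:=Y\setminus(F(x)-\Int K).
\end{align*}
\end{Definition}

Thus $A_l$ is the epigraphical mapping with its values closed, and $A_u(x)$ consists of the points that no element of $F(x)$ strictly exceeds.

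\begin{Lemma}\label{lem:g}
Under Assumption \ref{ass}, the following hold for $x,x'\in W$, $z,z'\in Y$ and $t\in\R$.
\begin{enumerate}
\item The functional $g_r$ is finite, $g_r(\cdot,z)$ is $L$-Lipschitzian on $W$, and
\begin{equation}\label{eq:g}
g_r(x,z+te)=g_r(x,z)-t,\qquad g_r(x,z)\le g_r(x,z')+\Psi_e(z'-z).
\end{equation}
\item $A_r(x)=\{z\in Y\mid g_r(x,z)\le0\}$. Hence $A_r(x)+K=A_r(x)$, and $\gph A_r$ is closed in $W\times Y$.
\item $f_{r,x}(x')=\sup_{z\in Y}\,[g_r(x',z)-g_r(x,z)]$. Hence $|f_{r,x}(x')|\le L\|x'-x\|$, and
\begin{equation}\label{eq:shift}
A_r(x)+f_{r,x}(x')e\subseteq A_r(x').
\end{equation}
\end{enumerate}
\end{Lemma}

\begin{proof}
$(i)$ Translativity and subadditivity of $\Psi_e$ give \eqref{eq:g} in the extended reals. The Lipschitz properties of $F$ and $\Psi_e$ give $g_r(x,z)\le g_r(x',z)+L\|x-x'\|$. It therefore suffices to find one finite value. Take $z_0\notin F(\bar x)+K$ if $r=l$, and $z_0\notin F(\bar x)-K$ if $r=u$. The infimum defining $g_r(\bar x,z_0)$ then runs over a nonempty set of positive numbers.

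$(ii)$ If $g_l(x,z)\le0$, then $z+te\in F(x)+K$ for all $t>0$, so $z\in A_l(x)$. Conversely, $g_l(x,\cdot)$ is continuous by \eqref{eq:g} and nonpositive on $F(x)+K$. For $r=u$, the inequality $g_u(x,z)\le0$ says that $z-y\notin-\Int K$ for all $y\in F(x)$, that is, $z\in A_u(x)$. The remaining claims follow from $(i)$.

$(iii)$ Let $r=l$. We have $f_{l,x}(x')=\sup_{z\in F(x)}g_l(x',z)$, and $g_l(x,z)\le0$ for $z\in F(x)$. This proves ``$\le$''. For $z\in Y$ and $y\in F(x)$, \eqref{eq:g} gives
\[
g_l(x',z)\le g_l(x',y)+\Psi_e(y-z)\le f_{l,x}(x')+\Psi_e(y-z).
\]
Taking the infimum over $y$ proves ``$\ge$''.

Let $r=u$. We have $f_{u,x}(x')=\sup_{z\in F(x')}(-g_u(x,z))$, and $g_u(x',z)\ge0$ for $z\in F(x')$. This proves ``$\le$''. For $z\in Y$ and $y'\in F(x')$, \eqref{eq:g} gives
\[
-\Psi_e(z-y')-g_u(x,z)\le-g_u(x,y')\le f_{u,x}(x').
\]
Taking the supremum over $y'$ proves ``$\ge$''. The last two claims follow from the formula together with $(i)$ and $(ii)$.
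\end{proof}

By $(i)$, the functional $g_r(x,\cdot)$ takes every real value. Consequently, Assumption \ref{ass} remains true when $\bar x$ is replaced by any point of $\Omega\cap W$. The next lemma localizes the supremum in $(iii)$.

\begin{Lemma}\label{lem:Z}
Suppose that Assumption \ref{ass} holds and that $B(\bar x,R)\subseteq W$, where $R>0$. Put
\[
Z_R:=\{z\in F(\bar x)+\ell R\B\mid |g_r(\bar x,z)|\le3LR\}.
\]
Then $f_{r,\bar x}(x)=\sup_{z\in Z_R}[g_r(x,z)-g_r(\bar x,z)]$ for all $x\in B(\bar x,R)$.
\end{Lemma}

\begin{proof}
Fix $x\in B(\bar x,R)$ and $\tau\in(0,LR]$, and recall that $|f_{r,\bar x}(x)|\le LR$. If $r=l$, choose $z\in F(\bar x)$ with $g_l(x,z)\ge f_{l,\bar x}(x)-\tau$. Then
\[
0\ge g_l(\bar x,z)\ge g_l(x,z)-LR\ge-3LR.
\]
If $r=u$, choose $z\in F(x)$ with $f_{u,\bar x}(x)-\tau\le-g_u(\bar x,z)\le f_{u,\bar x}(x)$, and note that $g_u(x,z)\ge0$. In both cases $z\in Z_R$ and $g_r(x,z)-g_r(\bar x,z)\ge f_{r,\bar x}(x)-\tau$. The opposite inequality is contained in Lemma \ref{lem:g} $(iii)$.
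\end{proof}

\section{Reduction to a Vector Problem with $p$ Points}\label{sec:sparse}

The following theorem is the core of the paper. It replaces the supremum of an arbitrary family of Lipschitzian functionals by the average of $p$ of its members.

\begin{Theorem}\label{thm:sparse}
Let $X$ be a Banach space, $\bar x\in\Omega\subseteq X$, $R>0$ and $D:=B(\bar x,R)$. Let $\varphi_i:D\to\R$, $i\in I$, be $L$-Lipschitzian functionals with finite supremum $f$. Let $\psi:D\to\R$ and $\sigma\ge0$ satisfy
\begin{equation}\label{eq:min}
\forall\;x\in\Omega\cap D:\quad (f+\psi)(x)\ge(f+\psi)(\bar x)-\sigma R.
\end{equation}
Fix $p\in\N$ and $\epsilon>\sigma+6L\beta_p(X)$, and put $\delta:=2^{1-p}R$. Then there are $x\in\Omega\cap B(\bar x,R-\delta)$ and $i_1,\dots,i_p\in I$ such that $G:=\psi+\frac1p\sum_{j=1}^p\varphi_{i_j}$ satisfies
\[
\forall\;x'\in\Omega\cap B(x,\delta):\quad G(x')>G(x)-\epsilon\delta .
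\]
\end{Theorem}

\begin{proof}
Suppose that the conclusion is false. Choose $\tau>0$ with $\epsilon>\sigma+\tau+6L\beta_p(X)$, and put $T:=2^{p-1}$, so that $T\delta=R$. We shall construct points $x_0=\bar x,x_1,\dots,x_T\in\Omega$ with $\|x_{t+1}-x_t\|\le\delta$ that contradict \eqref{eq:min}.

\medskip
\noindent\emph{Step 1: time intervals and predictions.}
To each word $s\in S_k$, $0\le k\le p-1$, we attach an interval $[a_s,b_s]$ of length $2^{-k}T$ with integer endpoints. The empty word receives $[0,T]$, and the words $s0$ and $s1$ receive the left and right halves of $[a_s,b_s]$. For a path as above and $s\in S_k$, define the mean velocity
\[
v_s:=\frac{2^k}{R}\,(x_{b_s}-x_{a_s})\in\B.
\]
Then $v_s=\frac12(v_{s0}+v_{s1})$ for $k\le p-2$. Define predicted velocities and predicted endpoints by
\[
w_\emptyset:=0,\qquad w_{s0}:=w_s,\qquad w_{s1}:=v_{s0},\qquad\qquad \hat x_s:=x_{a_s}+2^{-k}R\,w_s.
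\]
Since $a_{s0}=a_s$ and $a_{s1}=b_{s0}$, induction on $k$ shows that $w_s$ and $\hat x_s$ depend only on $x_0,\dots,x_{a_s}$. Moreover, $\|w_s\|\le1$ gives $\|\hat x_s-\bar x\|\le b_s\delta\le R$, so $\hat x_s\in D$.

\medskip
\noindent\emph{Step 2: construction of the path.}
Let $t<T$, and suppose that $x_0,\dots,x_t$ have been chosen. For every word $s$ with $a_s=t$, the point $\hat x_s$ is known, and we select $i_s\in I$ with
\begin{equation}\label{eq:active}
\varphi_{i_s}(\hat x_s)\ge f(\hat x_s)-\tau\delta.
\end{equation}
For each $k\in\{0,\dots,p-1\}$, exactly one word $s=s(k,t)\in S_k$ satisfies $a_s\le t<b_s$. Its index has been selected by now. Put
\[
G_t:=\psi+\frac1p\sum_{k=0}^{p-1}\varphi_{i_{s(k,t)}}.
\]
We have $\|x_t-\bar x\|\le t\delta\le R-\delta$. Since the conclusion fails for $x_t$ and these $p$ indices, there is $x_{t+1}\in\Omega\cap B(x_t,\delta)$ with
\begin{equation}\label{eq:step}
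G_t(x_{t+1})-G_t(x_t)\le-\epsilon\delta.
\end{equation}

\medskip
\noindent\emph{Step 3: summation.}
Add \eqref{eq:step} over $t=0,\dots,T-1$. The terms belonging to a word $s$ telescope over $[a_s,b_s]$, so
\begin{equation}\label{eq:sum}
-\epsilon R\ge\psi(x_T)-\psi(x_0)+\frac1p\sum_{k=0}^{p-1}\sum_{s\in S_k}\big[\varphi_{i_s}(x_{b_s})-\varphi_{i_s}(x_{a_s})\big].
\end{equation}
The functional $\varphi_{i_s}-f$ is nonpositive and $2L$-Lipschitzian on $D$, and $x_{b_s}-\hat x_s=2^{-k}R(v_s-w_s)$. Together with \eqref{eq:active}, this gives
\[
\varphi_{i_s}(x_{b_s})-\varphi_{i_s}(x_{a_s})\ge f(x_{b_s})-f(x_{a_s})-\tau\delta-2LR\,2^{-k}\|v_s-w_s\|.
\]
Put $E_k:=2^{-k}\sum_{s\in S_k}\|v_s-w_s\|$. Since $2^k\delta\le R$, the inner sum in \eqref{eq:sum} is at least
\[
f(x_T)-f(x_0)-\tau R-2LRE_k.
\]
We insert this into \eqref{eq:sum}, apply \eqref{eq:min} at $x_T$, and divide by $R$. The result is
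\begin{equation}\label{eq:eps}
\epsilon\le\sigma+\tau+\frac{2L}{p}\sum_{k=0}^{p-1}E_k.
\end{equation}

\medskip
\noindent\emph{Step 4: the total prediction error.}
Let $d_k$ be the numbers that Definition \ref{def:beta} associates with $(v_s)$. Then $E_0=d_0$. For $1\le k\le p-1$ and $s\in S_{k-1}$,
\[
\|v_{s0}-w_{s0}\|\le\|v_{s0}-v_s\|+\|v_s-w_s\|,\qquad \|v_{s1}-w_{s1}\|=2\|v_{s0}-v_s\|.
\]
Hence $E_k\le\frac12E_{k-1}+\frac32d_k$. Summation gives $\sum_kE_k\le\frac12\sum_kE_k+\frac32\sum_kd_k$, and therefore
\[
\sum_{k=0}^{p-1}E_k\le3\sum_{k=0}^{p-1}d_k\le3p\,\beta_p(X).
\]
Now \eqref{eq:eps} yields $\epsilon\le\sigma+\tau+6L\beta_p(X)$, contrary to the choice of $\tau$.
\end{proof}

We apply this result to \eqref{SOP}. For $p\in\N$, define $P_p:X\rightrightarrows Y^p$ by
\[
P_p(x):=A_r(x)\times\dots\times A_r(x)\quad\text{for }x\in\Omega\cap W,\qquad P_p(x):=\emptyset\quad\text{otherwise},
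\]
and consider the vector problem, ordered by the cone $K^p$,
\begin{equation}\label{VP}
\min\;(y_1,\dots,y_p)\quad\text{subject to}\quad(y_1,\dots,y_p)\in P_p(x).\tag{$\mathcal{VP}_p$}
\end{equation}
For $r=l$, this is the epigraphical form of the problem introduced in \cite{EQR}.

\begin{Definition}
Let $\epsilon,\delta>0$. A pair $(x,y)\in\gph P_p$ is \emph{$(\epsilon,\delta)$-minimal} for \eqref{VP} if there is no $x'\in B(x,\delta)$ with
\[
(y_1-\epsilon\delta e,\dots,y_p-\epsilon\delta e)\in P_p(x').
\]
\end{Definition}

The excluded improvement is proportional to the radius. Thus $\epsilon$ bounds a rate of descent, and it should be compared with the trivial bound $L$.

\begin{Theorem}\label{thm:vector}
Suppose that Assumption \ref{ass} holds, and let $p\in\N$.
\begin{enumerate}
\item Let $\bar x$ be $\preceq_K^{(r)}$-weakly minimal on $B(\bar x,R)\subseteq W$, where $R>0$. Let $\epsilon>6L\beta_p(X)$ and $\delta:=2^{1-p}R$. Then \eqref{VP} has an $(\epsilon,\delta)$-minimal pair $(x,y)$ with $\|x-\bar x\|\le R-\delta$. If $r=l$, one can take $y_1,\dots,y_p\in F(x)$.
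\item Conversely, let $\epsilon,\delta>0$ and let $(x,y)$ be $(\epsilon,\delta)$-minimal for \eqref{VP}. Then no $x'\in\Omega\cap W\cap B(x,\delta)$ satisfies $F(x')+\epsilon\delta e\preceq_K^{(r)}F(x)$.
\end{enumerate}
\end{Theorem}

\begin{proof}
$(i)$ By \eqref{eq:strict}, we have $f_{r,\bar x}\ge0=f_{r,\bar x}(\bar x)$ on $\Omega\cap B(\bar x,R)$. Fix $\epsilon'\in(6L\beta_p(X),\epsilon)$. By Lemma \ref{lem:g}, Theorem \ref{thm:sparse} applies to the family $\varphi_z:=g_r(\cdot,z)-g_r(\bar x,z)$, $z\in Y$, with $\psi=0$ and $\sigma=0$. We obtain $x\in\Omega\cap B(\bar x,R-\delta)$ and $z_1,\dots,z_p\in Y$ such that
\begin{equation}\label{eq:avg}
\forall\;x'\in\Omega\cap B(x,\delta):\quad\frac1p\sum_{j=1}^p\big[g_r(x',z_j)-g_r(x,z_j)\big]>-\epsilon'\delta.
\end{equation}
Choose $y_j\in A_r(x)$ with $\Psi_e(y_j-z_j)\le g_r(x,z_j)+(\epsilon-\epsilon')\delta$. For $r=l$, such a point exists in $F(x)$ by the definition of $g_l$. For $r=u$, take $y_j:=z_j+g_u(x,z_j)e$.

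Suppose that some $x'\in\Omega\cap B(x,\delta)$ satisfies $y_j-\epsilon\delta e\in A_r(x')$ for all $j$. Then \eqref{eq:g} gives
\[
g_r(x',z_j)\le\Psi_e(y_j-\epsilon\delta e-z_j)\le g_r(x,z_j)-\epsilon'\delta
\]
for all $j$, which contradicts \eqref{eq:avg}.

$(ii)$ For such an $x'$, \eqref{eq:weak} would give $f_{r,x}(x')\le-\epsilon\delta$. By \eqref{eq:shift} and $A_r(x')+K=A_r(x')$, all the points $y_j-\epsilon\delta e$ would then lie in $A_r(x')$.
\end{proof}

\begin{Remark}
The approximation theorem of \cite{EQR} is global and concerns $\bar x$ itself. Theorem \ref{thm:vector} is local and concerns a nearby point. In exchange, on a Hilbert space any $p>36L^2/\epsilon^2$ works, whatever the dimensions of $X$ and $Y$ and the size of the images.
\end{Remark}

\section{Subdifferentials of the Scalarizing Functionals}\label{sec:subdiff}

We now pass to the dual space. Put
\[
\Lambda_p:=\Big\{k^*\in(K^*)^p\;\Big|\;\sum_{j=1}^p\langle k_j^*,e\rangle=1\Big\},\qquad
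M_p(x,y):=\bigcup_{k^*\in\Lambda_p}\hat D^*P_p(x,y)(k^*).
\]
The inclusion $0\in M_p(x,y)$ is the Fr\'echet form of the Fermat rule of the vector approach for $P_p$. The next theorem compares these sets with the subdifferentials of the scalarizing functionals, in both directions.

\begin{Theorem}\label{thm:subdiff}
Suppose that Assumption \ref{ass} holds, and let $p\in\N$.
\begin{enumerate}
\item For every $(x,y)\in\gph P_p$, we have $M_p(x,y)\subseteq\hat\partial_0f_{r,x}(x;\Omega)$.
\item Let $X$ and $Y$ be Asplund, $\alpha\ge0$ and $\bar x^*\in\hat\partial_\alpha f_{r,\bar x}(\bar x;\Omega)$. For every $\tau>0$, there are $(x,y)\in\gph P_p$ and $x^*\in M_p(x,y)$ such that
\[
\|x^*-\bar x^*\|\le\alpha+6L\beta_p(X)+\tau
\]
and, for $j=1,\dots,p$,
\begin{equation}\label{eq:near}
\|x-\bar x\|\le\tau,\qquad\dist(y_j,F(\bar x))\le\tau,\qquad|g_r(\bar x,y_j)|\le\tau.
\end{equation}
\end{enumerate}
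\end{Theorem}

\begin{proof}
$(i)$ Let $x^*\in\hat D^*P_p(x,y)(k^*)$ with $k^*\in\Lambda_p$. For $x'\in\Omega\cap W$, put $t:=f_{r,x}(x')$. By Lemma \ref{lem:g} $(iii)$, we have $|t|\le L\|x'-x\|$ and $(y_1+te,\dots,y_p+te)\in P_p(x')$. Testing the Fr\'echet normal $(x^*,-k^*)$ on these points gives
\[
\langle x^*,x'-x\rangle-f_{r,x}(x')\le o(\|x'-x\|).
\]
Since $f_{r,x}(x)=0$, this is the claim.

$(ii)$ Put $b:=\alpha+6L\beta_p(X)$. Let $\eta>0$ satisfy $4\eta\|e\|\le1$, and put $\epsilon:=b+2\eta$. Choose $R\in(0,\eta^2]$ so small that $B(\bar x,R)\subseteq W$ and
\[
\forall\;x\in\Omega\cap B(\bar x,R):\quad f_{r,\bar x}(x)-\langle\bar x^*,x-\bar x\rangle\ge-(\alpha+\eta)R.
\]
Apply Theorem \ref{thm:sparse} to the family of Lemma \ref{lem:Z}, with $\psi=-\bar x^*$ and $\sigma=\alpha+\eta$. With $\delta=2^{1-p}R$, we obtain $x^0\in\Omega\cap B(\bar x,R-\delta)$ and $z_1,\dots,z_p\in Z_R$ such that
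\[
G(x):=\frac1p\sum_{j=1}^pg_r(x,z_j)-\langle\bar x^*,x\rangle
\]
satisfies $G>G(x^0)-\epsilon\delta$ on $\Omega\cap B(x^0,\delta)$.

Consider the closed set $C:=\gph P_p\cap(B(x^0,\delta)\times Y^p)$ and the convex Lipschitzian functional
\[
\Theta(x,y):=\frac1p\sum_{j=1}^p\Psi_e(y_j-z_j)-\langle\bar x^*,x\rangle.
\]
By \eqref{eq:g} and Lemma \ref{lem:g} $(ii)$, we have $\Theta(x,y)\ge G(x)$ on $C$. Equality holds at the point $\zeta^0:=(x^0,y^0)\in C$, where $y_j^0:=z_j+g_r(x^0,z_j)e$. Thus $\Theta(\zeta^0)\le\inf_C\Theta+\epsilon\delta$.

Apply Theorem \ref{thm:tools} $(i)$ with the equivalent norm
\[
\nu(x,y):=(\epsilon+\eta)\|x\|+\eta\max_j\|y_j\|.
\]
We get $\zeta^1=(x^1,y^1)\in C$ that minimizes $\Xi:=\Theta+\nu(\cdot-\zeta^1)$ on $C$ and satisfies $\nu(\zeta^1-\zeta^0)\le\epsilon\delta$. In particular,
\[
\|x^1-x^0\|<\delta,\qquad\|y_j^1-y_j^0\|\le\epsilon\delta/\eta\le\epsilon\eta.
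\]
The first inequality shows that $C$ and $\gph P_p$ coincide near $\zeta^1$.

By the convex sum rule and Proposition \ref{prop:psi}, every subgradient $(\xi^*,\xi_1^*,\dots,\xi_p^*)$ of $\Xi$, at any point, satisfies
\[
\|\xi^*+\bar x^*\|\le\epsilon+\eta,\qquad\Big|\sum_{j=1}^p\langle\xi_j^*,e\rangle-1\Big|\le\eta\|e\|.
\]
Now apply Theorem \ref{thm:tools} $(ii)$ to $\Xi$ in the Asplund space $X\times Y^p$, normed by $\|x\|+\max_j\|y_j\|$, with a tolerance smaller than both $\eta$ and $\delta-\|x^1-x^0\|$. We obtain $(x,y)\in\gph P_p$ and $(u^*,-w^*)\in\hat N((x,y),\gph P_p)$ such that $\|x-x^0\|<\delta$, $\|y_j-y_j^1\|\le\eta$, and
\[
\|u^*-\bar x^*\|\le b+4\eta,\qquad|\mu-1|\le2\eta\|e\|\le\tfrac12,\qquad\text{where }\mu:=\sum_{j=1}^p\langle w_j^*,e\rangle.
\]
The graph of $P_p$ is stable under addition of $\{0\}\times K^p$, so $w_j^*\in K^*$ for all $j$. Hence $w^*/\mu\in\Lambda_p$ and $x^*:=u^*/\mu\in M_p(x,y)$. Furthermore,
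\[
\|x^*-\bar x^*\|\le b+4\eta+4\eta\|e\|\,(\|\bar x^*\|+b+4\eta).
\]

It remains to locate $(x,y)$. We have $\|x-\bar x\|\le R\le\eta^2$. Since $z_j\in Z_R$, we have $|g_r(x^0,z_j)|\le4LR$, and hence
\[
\|y_j-z_j\|\le\eta+\epsilon\eta+4L\eta^2\|e\|.
\]
Again because $z_j\in Z_R$,
\[
\dist(y_j,F(\bar x))\le\ell\eta^2+\|y_j-z_j\|,\qquad|g_r(\bar x,y_j)|\le3L\eta^2+\rho\|y_j-z_j\|.
\]
All the required inequalities follow when $\eta$ is small enough.
\end{proof}

\begin{Remark}
Let $X$ be superreflexive, $Y$ Asplund and $U\subseteq W$ open. Applying Theorem \ref{thm:subdiff} at every point of $\Omega\cap U$ and letting $p\to\infty$, we obtain the exact formula
\[
\cl\bigcup_{x\in\Omega\cap U}\hat\partial_0f_{r,x}(x;\Omega)=\cl\bigcup_{p\in\N}\ \bigcup_{x\in U,\;y\in P_p(x)}M_p(x,y).
\]
Both closures are taken in the norm topology, and neither side is convexified.
\end{Remark}

\section{Optimality Conditions}\label{sec:opt}

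We measure the failure of the Fermat rule for \eqref{VP} near $\bar x$ by
\[
\theta_p(\bar x):=\sup_{\tau>0}\;\inf\{\|x^*\|\mid(x,y)\in\gph P_p,\ \|x-\bar x\|\le\tau,\ x^*\in M_p(x,y)\}.
\]
These numbers turn out to characterize the following property, which is in the spirit of Kruger's stationarity notions for scalar functions \cite{Kr}.

\begin{Definition}
The point $\bar x$ is \emph{approximately $\preceq_K^{(r)}$-minimal} if, for every $\epsilon>0$, there is $x\in\Omega\cap B(\bar x,\epsilon)$ that is a local $\preceq_K^{(r)}$-weakly minimal solution on $\Omega$ for the perturbed objective $x'\mapsto F(x')+\epsilon\|x'-x\|e$.
\end{Definition}

\begin{Theorem}[Fermat rule]\label{thm:fermat}
Suppose that Assumption \ref{ass} holds, that $X$ is superreflexive and that $Y$ is Asplund. The following are equivalent:
\begin{enumerate}
\item $\bar x$ is approximately $\preceq_K^{(r)}$-minimal,
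\item $\theta_p(\bar x)\le6L\beta_p(X)$ for every $p\in\N$,
\item $\inf_{p\in\N}\theta_p(\bar x)=0$.
\end{enumerate}
Every local $\preceq_K^{(r)}$-weakly minimal solution of \eqref{SOP} has these properties. In particular, if $X$ is a Hilbert space, such a solution satisfies $\theta_p(\bar x)\le6L/\sqrt p$ for all $p$.
\end{Theorem}

\begin{proof}
$(i)\Rightarrow(ii)$ Let $\epsilon>0$ satisfy $B(\bar x,\epsilon)\subseteq W$, and take $x$ as in the definition. By \eqref{eq:strict}, we have $f_{r,x}(x')+\epsilon\|x'-x\|\ge0$ for all $x'\in\Omega$ near $x$. Thus $0\in\hat\partial_\epsilon f_{r,x}(x;\Omega)$. Theorem \ref{thm:subdiff} $(ii)$, applied at $x$ with $\tau=\epsilon$, gives $(\tilde x,y)\in\gph P_p$ and $x^*\in M_p(\tilde x,y)$ with
\[
\|\tilde x-\bar x\|\le2\epsilon,\qquad\|x^*\|\le6L\beta_p(X)+2\epsilon.
\]
Letting $\epsilon\downarrow0$ proves $(ii)$.

$(ii)\Rightarrow(iii)$ This follows from Proposition \ref{prop:beta}.

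$(iii)\Rightarrow(i)$ Given $\epsilon>0$, there are $p$, $(x,y)\in\gph P_p$ and $x^*\in M_p(x,y)$ with $\|x-\bar x\|\le\epsilon$ and $\|x^*\|<\epsilon$. By Theorem \ref{thm:subdiff} $(i)$,
\[
f_{r,x}(x')+\epsilon\|x'-x\|>0
\]
for all $x'\in\Omega\setminus\{x\}$ near $x$. By \eqref{eq:weak}, none of these points satisfies $F(x')+\epsilon\|x'-x\|e\preceq_K^{(r)}F(x)$, and so none satisfies the strict relation.

Finally, for $t\ge0$, the relation $F(x')+te\prec_K^{(r)}F(\bar x)$ implies $F(x')\prec_K^{(r)}F(\bar x)$. A local weakly minimal solution therefore satisfies $(i)$ with $x=\bar x$.
\end{proof}

When the single image $F(\bar x)$ is compact, the necessary condition can be stated at $\bar x$ itself.

\begin{Theorem}\label{thm:point}
In the setting of Theorem \ref{thm:fermat}, let $F(\bar x)$ be compact and let $\bar x$ be a local $\preceq_K^{(r)}$-weakly minimal solution of \eqref{SOP}. Then, for every $p\in\N$, there are $k^*\in\Lambda_p$ and $\bar y=(\bar y_1,\dots,\bar y_p)$ such that
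\begin{equation}\label{eq:point}
0\in D^*P_p(\bar x,\bar y)(k^*)+6L\beta_p(X)\,\B^*.
\end{equation}
Here $\bar y_j\in\WMin(F(\bar x),K)$ for all $j$ if $r=l$, and $\bar y_j\in\WMax(F(\bar x),K)$ for all $j$ if $r=u$.
\end{Theorem}

\begin{proof}
By \eqref{eq:strict}, we have $0\in\hat\partial_0f_{r,\bar x}(\bar x;\Omega)$. Theorem \ref{thm:subdiff} $(ii)$ with $\tau=1/n$ gives pairs $(x^n,y^n)$ satisfying \eqref{eq:near}, together with $k^{*n}\in\Lambda_p$ and $x^{*n}\in\hat D^*P_p(x^n,y^n)(k^{*n})$ such that $\|x^{*n}\|\le6L\beta_p(X)+1/n$.

By compactness, we may assume that $y_j^n\to\bar y_j\in F(\bar x)$ for each $j$. Then $g_r(\bar x,\bar y_j)=0$, so $\bar y\in P_p(\bar x)$. By Proposition \ref{prop:psi}, the same equality shows that $\bar y_j$ is weakly minimal in $F(\bar x)$ if $r=l$, and weakly maximal if $r=u$.

Since $\B_Y\subseteq\rho e-K$, every $y^*\in K^*$ satisfies $\|y^*\|\le\rho\langle y^*,e\rangle$. Thus $\Lambda_p$ is bounded, and it is also weak$^*$ closed. Dual balls of Asplund spaces are weak$^*$ sequentially compact, so a subsequence of $(x^{*n},k^{*n})$ converges weak$^*$ to some $(x^*,k^*)$. This limit satisfies $k^*\in\Lambda_p$, $x^*\in D^*P_p(\bar x,\bar y)(k^*)$ and $\|x^*\|\le6L\beta_p(X)$.
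\end{proof}

\begin{Remark}
The rules of \cite{BQTT} hold for every Asplund space $X$, use the coderivative of $F$ itself, and also record normals to $F(\bar x)$. We do not claim that they follow from \eqref{eq:point}. What is gained here is the absence of convex hulls and, in Theorem \ref{thm:fermat}, the converse implication and the removal of all closedness and semicompactness assumptions on $F$.
\end{Remark}

The following example shows how the product takes over the role of the convex hull, and that it rejects points which the convex hull accepts.

\begin{Example}\label{ex}
Let $X=\Omega=\R$ and $\bar x=0$. Let $Y=\R^2$ carry the maximum norm, and put $K=\R^2_+$, $e=(1,1)$ and $a=(1,-1)$. Both mappings below have $L=1$.
\begin{enumerate}
\item Let $F(x)=\{a+xe,-a-xe\}$ and $r=l$. This is the example of \cite[Section 6]{BQTT}, in which $\bar x$ is a local solution although the Fermat rule of the vector approach fails. Take $y=(a,-a)$ and $k_1^*=k_2^*=(\frac14,\frac14)$. For $(x',y')\in\gph P_2$ near $(0,y)$,
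\[
\langle k_1^*,y_1'-y_1\rangle+\langle k_2^*,y_2'-y_2\rangle\ge\tfrac12x'-\tfrac12x'=0.
\]
Hence $0\in M_2(0,y)$, so two points suffice.

\item Let $F(x)=\{a,-a\}-|x|e$. Every $x\ne0$ is strictly better than $\bar x$ for both relations. Nevertheless, for $\bar y=\pm a$ and every $y^*$, the set $D^*F(0,\bar y)(y^*)$ contains both $\langle y^*,e\rangle$ and $-\langle y^*,e\rangle$, and $N(\bar y,F(0))=\R^2$. Thus $\bar x$ satisfies both rules of \cite{BQTT}.

On the other hand, for each $x$ there is $d\in\{-1,1\}$ with $A_r(x+td)=A_r(x)-te$ for all $t\ge0$. Every $x^*\in M_p(x,y)$ therefore satisfies $x^*d\le-1$. Consequently, condition $(ii)$ of Theorem \ref{thm:fermat} and inclusion \eqref{eq:point} both fail for $p>36$.
\end{enumerate}
\end{Example}

\section{Sharpness and Superreflexivity}\label{sec:sharp}

We now determine how far Theorem \ref{thm:vector} can be improved. By rescaling, it is enough to consider $L=1$ and $\delta=1$.

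\begin{Definition}
Fix a Banach space $X$, a relation $r\in\{l,u\}$ and $p,m\in\N$, and put $R:=2^{m-1}$. We denote by $\varepsilon_X(p,m)$ the infimum of all $\epsilon>0$ with the following property: whenever Assumption \ref{ass} holds with $L=1$ and $\bar x$ is $\preceq_K^{(r)}$-weakly minimal on $B(\bar x,R)\subseteq W$, problem \eqref{VP} has an $(\epsilon,1)$-minimal pair $(x,y)$ with $\|x-\bar x\|\le R-1$.
\end{Definition}

We say that $X$ \emph{contains the spaces $\ell_q^n$ uniformly} if, for each $n$, there is a linear map $V:\ell_q^n\to X$ with $\frac12\|\xi\|\le\|V\xi\|\le\|\xi\|$ for all $\xi$.

\begin{Theorem}\label{thm:sharp}
The following hold for both relations and all $p,m\in\N$.
\begin{enumerate}
\item A Banach space $X$ is superreflexive if and only if $\inf_{p,m}\varepsilon_X(p,m)=0$. If $X$ is not superreflexive, then $\varepsilon_X(p,m)\ge\frac14$.
\item Let $X$ be an infinite dimensional space $L^\kappa$ with $1<\kappa<\infty$, and put $q:=\max\{2,\kappa\}$. Then
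\[
\tfrac1{15}\min\{p,m\}^{-1/q}\le\varepsilon_X(p,m)\le6C_X\min\{p,m\}^{-1/q},
\]
where $C_X=1$ for Hilbert spaces. Moreover, for each $p$, some problem on $X$ with $L=1$ has a local $\preceq_K^{(r)}$-weakly minimal solution with $\theta_p(\bar x)\ge\frac14p^{-1/q}$.
\item If $X$ contains the spaces $\ell_1^n$ uniformly, then, for each $p$, some problem on $X$ with $L=1$ has a local $\preceq_K^{(r)}$-weakly minimal solution with $\theta_p(\bar x)\ge\frac12$.
\end{enumerate}
All the lower bounds are realized with $Y=\R^2$, $K=\R^2_+$ and finite images.
\end{Theorem}

Statement $(iii)$ applies to $c_0$ and to the reflexive space $(\bigoplus_n\ell_1^n)_{\ell_2}$. Hence the Asplund property alone gives no uniform decay of $\theta_p$.

The proof uses two lemmas. Let $\mathcal J$ be the family of subsets of $\{1,\dots,4p\}$ with exactly $2p$ elements. For $J\in\mathcal J$, define $\chi_J\in\R^{4p}$ by $\chi_J(i):=-1$ for $i\in J$ and $\chi_J(i):=1$ otherwise. The entries of $\chi_J$ sum to zero.

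\begin{Lemma}\label{lem:real}
Let $\Omega\subseteq X$ be closed with $0\in\Omega$, let $R>0$, and put $W:=\Int B(0,2R)$. Let $\varphi_1,\dots,\varphi_{4p}:\Omega\to\R$ be $1$-Lipschitzian, with $\varphi_i(0)=0$ and $\sum_i\varphi_i=0$. Then there is $F:X\rightrightarrows\R^2$ with finite images such that, for $K=\R^2_+$ and both relations:
\begin{enumerate}
\item Assumption \ref{ass} holds with $L=1$, and $\bar x=0$ is $\preceq_K^{(r)}$-weakly minimal on $W$,
\item for each $(x,y)\in\gph P_p$ there is $J\in\mathcal J$ such that, for all $x'\in\Omega\cap W$ and $t\ge0$,
\[
\max_{i\in J}\,[\varphi_i(x')-\varphi_i(x)]\le-t\;\Longrightarrow\;(y_1-te,\dots,y_p-te)\in P_p(x').
\]
\end{enumerate}
\end{Lemma}

\begin{proof}
Extend each $\varphi_i$ to a $1$-Lipschitzian functional on $X$ by McShane's theorem. Give $\R^2$ the maximum norm, and put $e:=(1,1)$, $a:=(1,-1)$ and
\[
F(x):=\{\varphi_i(x)e+4Ri\,a\mid i=1,\dots,4p\}.
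\]
Then Assumption \ref{ass} holds with $\ell=\rho=1$. For $z=ce+\lambda a$, we have $\Psi_e(z)=c+|\lambda|$, and so
\[
g_l(x,z)=\min_i\big(\varphi_i(x)+|\lambda-4Ri|\big)-c,\qquad
g_u(x,z)=\max_i\big(\varphi_i(x)-|\lambda-4Ri|\big)-c.
\]
On $W$, any two of the $\varphi_i$ differ by at most $4R$. In both formulas it therefore suffices to keep the largest $i$ with $4Ri\le\lambda$ and the smallest $i$ with $4Ri\ge\lambda$, whenever these exist. This leaves at most two indices, and they do not depend on $x$.

In particular, $g_r(x,4Ri\,a)=\varphi_i(x)$. Lemma \ref{lem:g} $(iii)$ gives $f_{r,0}(x)\ge\max_i\varphi_i(x)\ge0$ on $\Omega\cap W$. Since the images are finite, $F(x)\prec_K^{(r)}F(0)$ would force $f_{r,0}(x)<0$. This proves $(i)$.

For $(ii)$, choose $J\in\mathcal J$ containing the indices kept for $z=y_1,\dots,y_p$. The hypothesis then gives $g_r(x',y_j)\le g_r(x,y_j)-t\le-t$, that is, $y_j-te\in A_r(x')$.
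\end{proof}

Let $\mathcal T_n$ be the tree of words of length at most $n$ over the alphabet $\mathcal J$, in which $s$ is joined to each $sJ$. We denote its graph distance by $d_{\mathcal T}$ and the length of a word by $|s|$.

\begin{Lemma}\label{lem:tree}
Let $\gamma>0$ and $\gamma n\ge2^{m-1}$. Suppose that $\Phi:\mathcal T_n\to X$ satisfies $\Phi(\emptyset)=0$ and
\[
\forall\;s,s'\in\mathcal T_n:\quad\gamma\,d_{\mathcal T}(s,s')\le\|\Phi(s)-\Phi(s')\|\le d_{\mathcal T}(s,s').
\]
Then $\varepsilon_X(p,m)\ge\gamma$.
\end{Lemma}

\begin{proof}
Put $R:=2^{m-1}$ and $\Omega:=\Phi(\mathcal T_n)$, and define
\[
\varphi_i(\Phi(J_1\cdots J_h)):=\gamma\big(\chi_{J_1}(i)+\dots+\chi_{J_h}(i)\big).
\]
Each $\varphi_i$ changes by $\pm\gamma$ along an edge, so it is $1$-Lipschitzian on $\Omega$. Also $\varphi_i(0)=0$ and $\sum_i\varphi_i=0$. Take $F$ from Lemma \ref{lem:real}.

Let $(x,y)\in\gph P_p$ with $x=\Phi(s)$ and $\|x\|\le R-1$, and let $J$ be given by Lemma \ref{lem:real} $(ii)$. Since $\gamma|s|\le\|x\|<\gamma n$, the word $sJ$ belongs to $\mathcal T_n$. The point $x':=\Phi(sJ)$ lies in $B(x,1)$, and $\varphi_i(x')=\varphi_i(x)-\gamma$ for $i\in J$. Hence $(x,y)$ is not $(\epsilon,1)$-minimal for any $\epsilon\le\gamma$.
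\end{proof}

The two tree embeddings in the following proof are those of Bourgain \cite{Bo}; see also \cite{Ma}. We verify the estimates because our trees are not binary.

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
Apply Theorem \ref{thm:vector} $(i)$ with $p':=\min\{p,m\}$ points and radius $2^{p'-1}$, and repeat one component of $y$ if $p'<p$. This gives
\[
\varepsilon_X(p,m)\le6\beta_{\min\{p,m\}}(X).
\]
By Proposition \ref{prop:beta}, the upper bound in $(ii)$ follows, and the infimum in $(i)$ is zero for superreflexive $X$. We turn to the lower bounds.

\medskip
\noindent\emph{Step 1: spaces that are not superreflexive.}
We use James's criterion \cite{Ja}. If $X$ is not superreflexive, then for every finite linearly ordered set there are vectors $u_\omega\in\B$ and functionals $u_\omega^*\in\B^*$, indexed by this set, such that
\[
\langle u_\omega^*,u_{\omega'}\rangle=\tfrac34\quad\text{if }\omega\le\omega',\qquad\langle u_\omega^*,u_{\omega'}\rangle=0\quad\text{if }\omega>\omega'.
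\]
Take $n:=2^{m+1}$ and order the words of $\mathcal T_n$ lexicographically, with prefixes first. Let $\Phi(s)$ be the sum of $u_\omega$ over the nonempty prefixes $\omega$ of $s$. Adjacent words have images at distance at most one.

Let $s<s'$. Suppose that $s$ has $a$ prefixes that are not prefixes of $s'$, and that $s'$ has $b\ge1$ prefixes that are not prefixes of $s$. Then $d_{\mathcal T}(s,s')=a+b$, and all of the former prefixes precede all of the latter. Evaluate $\Phi(s')-\Phi(s)$ on the functional of the first of these $b$ prefixes, and on the functional of the smallest index. We find
\[
\|\Phi(s')-\Phi(s)\|\ge\tfrac34\max\{b,|b-a|\}\ge\tfrac14(a+b).
\]
Lemma \ref{lem:tree} with $\gamma=\frac14$ completes the proof of $(i)$.

\medskip
\noindent\emph{Step 2: the lower bound in $m$.}
A space as in $(ii)$ contains the spaces $\ell_q^n$ uniformly. This follows from disjointly supported functions if $\kappa\ge2$, and from Dvoretzky's theorem if $\kappa<2$. Take $n:=4^{m+2}$. In the space $\ell_q(\mathcal T_n)$, with unit vectors $\mathbf e_\omega$, put
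\[
\Phi_0(s):=\sum_\omega(|s|-|\omega|+1)^{1-1/q}\,\mathbf e_\omega,
\]
where $\omega$ runs over the nonempty prefixes of $s$. For $h\ge1$ we have $h^{1-1/q}-(h-1)^{1-1/q}\le h^{-1/q}$. Therefore
\[
\|\Phi_0(sJ)-\Phi_0(s)\|^q\le\sum_{h=1}^n\frac1h\le1+\ln n\le6m.
\]
Of any two words $s,s'$, one has $b\ge\frac12d_{\mathcal T}(s,s')$ prefixes that it does not share with the other. These coordinates give
\[
\|\Phi_0(s)-\Phi_0(s')\|\ge\Big(\sum_{h=1}^bh^{q-1}\Big)^{1/q}\ge q^{-1/q}\,b\ge\tfrac13d_{\mathcal T}(s,s').
\]
Let $V:\ell_q(\mathcal T_n)\to X$ be as in the definition of uniform containment, and put $\Phi:=(6m)^{-1/q}V\Phi_0$. Since $6\cdot6^{1/q}\le15$, this map satisfies the inequalities of Lemma \ref{lem:tree} with $\gamma=\frac1{15}m^{-1/q}$. Also $\gamma n\ge4^m/\sqrt m\ge2^{m-1}$. Hence $\varepsilon_X(p,m)\ge\frac1{15}m^{-1/q}$.

\medskip
\noindent\emph{Step 3: the lower bounds in $p$.}
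Suppose that $\Omega$ is a finite dimensional subspace of $X$ and that $\varphi_1,\dots,\varphi_{4p}$ are linear functionals on $\Omega$ of norm at most one, with sum zero. Suppose also that, for some $\gamma>0$ and each $J\in\mathcal J$, there is $u_J\in\Omega\cap\B$ with $\varphi_i(u_J)=-\gamma$ for all $i\in J$. Take $F$ from Lemma \ref{lem:real} with $R=2^{m-1}$. For every $(x,y)\in\gph P_p$ there is then $J\in\mathcal J$ such that
\[
(y_1-t\gamma e,\dots,y_p-t\gamma e)\in P_p(x+tu_J)\qquad\text{whenever }t\ge0\text{ and }x+tu_J\in W.
\]
Taking $t=1$ gives $\varepsilon_X(p,m)\ge\gamma$. Letting $t\downarrow0$ gives $\langle x^*,u_J\rangle\le-\gamma$ for every $x^*\in M_p(x,y)$, and so $\theta_p(0)\ge\gamma$.

For $(ii)$, take $V:\ell_q^{4p}\to X$ and put
\[
\Omega:=\Big\{V\xi\;\Big|\;\sum_i\xi_i=0\Big\},\qquad\varphi_i(V\xi):=\tfrac12\xi_i,\qquad u_J:=(4p)^{-1/q}V\chi_J.
\]
Then $\gamma=\frac12(4p)^{-1/q}\ge\frac14p^{-1/q}$. Together with Step 2, this proves $(ii)$.

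For $(iii)$, take $V:\ell_1(\mathcal J)\to X$, let $\Omega$ be its range, and put
\[
\varphi_i(V\xi):=\tfrac12\sum_{J\in\mathcal J}\xi_J\chi_J(i),\qquad u_J:=V\mathbf e_J.
\]
Then $\gamma=\frac12$, which proves $(iii)$.
\end{proof}

\section{Conclusions}\label{sec:concl}

For Lipschitzian data on a superreflexive space, the set approach is locally the vector approach applied to $p$ points, up to an error that is independent of the size of the images. The resulting Fermat rule needs no convex hull and characterizes approximate minimality. In Hilbert spaces, accuracy $\epsilon$ requires, in the worst case, a number of points and a number of dyadic scales that are both of order $L^2/\epsilon^2$. While the dimension-free Helly theorem for convex sets is governed by nontrivial type \cite{Iv2}, its nonconvex counterpart obtained here is governed by superreflexivity.

Two questions remain open. First, Theorem \ref{thm:sharp} $(i)$ concerns the reduction on a ball of uniform radius. For the coderivative rule alone, we have shown that uniform decay of $\theta_p$ holds in superreflexive spaces and fails in spaces containing the $\ell_1^n$ uniformly, and we do not know what happens in between. Second, the proof of Theorem \ref{thm:sparse} is a descent procedure that stores only $p$ points, but it may take $2^{p-1}$ steps. It would be useful to turn it into an efficient algorithm for set-valued mappings with infinite images.

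\end{document}
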